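# The Maximal CP-Rank Equals n(n−1)/2 for All Large n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cp-rank of a completely positive matrix is the least number of columns in a nonnegative factor. Its largest value $p_n$ among matrices of order $n$ has been known only up to an error of order $n$. We prove that $p_n\le n(n-1)/2$ for every $n\ge3$, and that equality holds for all sufficiently large $n$. We do not estimate the threshold. The upper bound uses the invariance of the completely positive cone under diagonal scaling. For the lower bound we construct a polyhedral face of this cone of dimension $n(n-1)/2$. It comes from a rectangular, penalized variant of the copositive formulation of the quadratic assignment problem due to Povh and Rendl, with parameters selected by an equidistribution theorem for lattices.

**Key words**: completely positive matrices, cp-rank, copositive programming, quadratic assignment problem, polyhedral faces.

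**AMS Subject Classification (2020)**: 15B48, 15A23, 90C20, 90C27.

## 1 Introduction

A symmetric matrix $A$ of order $n$ is completely positive if $A=\sum_{i=1}^r x_ix_i^T$ for some vectors $x_i\in\mathbb R^n_+$. The least such $r$ is its cp-rank, $\operatorname{cpr}A$. A long-standing problem about these matrices is to determine

$$p_n=\max\{\operatorname{cpr}A:\ A\text{ completely positive of order }n\}.$$

It is known that $p_n=n$ for $n\le4$, see [2], and that $p_5=6$ [10]. Carathéodory's theorem gives $p_n\le\binom{n+1}2$. Barioli and Berman [1] lowered this by one, and Shaked-Monderer et al. [9] obtained $\binom{n+1}2-4$ for $n\ge5$.

Drew, Johnson and Loewy [5] conjectured that $p_n=\lfloor n^2/4\rfloor$ for $n\ge4$. Bomze, Schachinger and Ullrich [3, 4] disproved this for $n\ge7$ and showed that $p_n\ge n^2/2-O(n^{3/2})$. Recently Lavi [6] reduced the gap between the lower and upper bounds to $O(n)$. We close it in all large orders.

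**Theorem 1** *We have $p_n\le\binom n2$ for every $n\ge3$. There is an $n_0$ such that $p_n=\binom n2$ for every $n\ge n_0$.*

Our starting point is the quadratic assignment problem. Povh and Rendl [7, Theorem 4] described the convex hull of the matrices $xx^T$, with $x$ a vectorized $m\times m$ permutation matrix, as a section of the completely positive cone of order $m^2$. Their proof shows that every nonnegative factorization of a point of this polytope consists of multiples of permutation matrices. The cp-rank of a generic point is therefore the dimension of the linear span of the polytope, which is $m^4/2-O(m^3)$.

Each independent quadratic equation satisfied by all permutation matrices lowers this dimension by one. Such equations arise because all line sums are equal, and because two entries of a line are never both positive. We remove the first cause by using finite penalties for the line sums, and the second by making the array rectangular. The two penalty parameters can then be varied freely, and this still costs two dimensions. Recovering them requires an exact tie between inequivalent minimizers, which we obtain from Diophantine approximation.

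The proof consists of the following parts:

- In Section 2 we prove the upper bound, by choosing a factorization that maximizes a sum of weighted geometric means.
- In Sections 3 and 4 we solve the rectangular problem. Its minimizers correspond to tilings by one fixed tree.
- In Section 5 we perturb the problem so that exactly seven families of tilings are optimal.
- In Section 6 we show that the only quadratic equations satisfied by these minimizers are the complementarity conditions. This gives the lower bound.

### 1.1 Notation

We write $\mathcal C_n$ for the cone of copositive matrices of order $n$, and $\mathcal C_n^*$ for its dual, the cone of completely positive matrices. The vector of all ones is $\mathbf 1$. For $k\ge0$ we put $|k|=\mathbf 1^Tk$. The fractional part of a number $y$ is $\{y\}$.

We regard the rows and columns of an array $x$ as the *vertices* of a bipartite graph, and its *cells* $e=ij$ as edges. The sum of the entries at a vertex $v$ is $r_v$, and $\|x\|_*=\max_v r_v$ for $x\ge0$. For a cell $e$ in row $i$ and column $j$ we put

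$$\sigma_e(x)=\big(x_e,\ x_e(r_i-x_e),\ x_e(r_j-x_e)\big).$$

For a set $\Lambda$ of cells we define

$$(t,R,C)=\sum_e\sigma_e,\qquad (t_\Lambda,R_\Lambda,C_\Lambda)=\sum_{e\in\Lambda}\sigma_e .$$

### 1.2 Technical preliminaries

Lower bounds from copositive matrices with finitely many zeros were introduced in [3], see also [6, Lemma 2.1]. We use this idea in the following form.

**Lemma 2** *Let $H(x)=x^TGx-2\ell^Tx+\mathrm{const}$, with $\ell>0$, attain its minimum over $\mathbb R^n_+$ on a finite nonempty set $\mathcal Z$. Then $\mathcal Z$ lies in a hyperplane $\mathcal H=\{x:\ell^Tx=\gamma\}$ with $\gamma>0$, and the $n$ polynomials $x_i\,\partial_iH$ vanish on $\mathcal Z$.*

*Suppose that every quadratic form vanishing on $\mathcal Z$ agrees on $\mathcal H$ with a linear combination of these polynomials. Then $\mathcal C_n^*$ has a polyhedral face of dimension at least $\binom n2$, and $p_n\ge\binom n2$.*

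**Proof:** Let $-\gamma<0$ be the minimum of $x^TGx-2\ell^Tx$. The equations $x_i\partial_iH=0$ are optimality conditions. Their sum gives $x^TGx=\ell^Tx$, so $\ell^Tx=\gamma$ on $\mathcal Z$.

Put $M=G-\ell\ell^T/\gamma$. On $\mathcal H$ we have $x^TMx=H(x)-\min H$. Hence $M$ is copositive and exposes the face generated by $\{xx^T:x\in\mathcal Z\}$. A quadratic form is determined by its values on $\mathcal H$, so this face has dimension $D\ge\binom{n+1}2-n=\binom n2$.

A factorization of a point of the face can only use multiples of elements of $\mathcal Z$. The finitely many subspaces spanned by fewer than $D$ generators do not cover the face, so some point has cp-rank $D$. □

We also need the following theorem. In it, $X_d=SL_d(\mathbb R)/SL_d(\mathbb Z)$ is the space of lattices of covolume one.

**Theorem 3 (Shah [8])** *Let $\varphi$ be an analytic map from a compact interval to $\mathbb R^{d-1}$ whose image lies in no proper affine subspace. Let $y$ be uniformly distributed on the interval. As $N\to\infty$, the distribution of*

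$$\operatorname{Diag}(N^{d-1},N^{-1},\dots,N^{-1})\begin{bmatrix}1&\varphi(y)^T\\0&I\end{bmatrix}\mathbb Z^d$$

*converges weakly to the invariant probability measure on $X_d$.*

In particular, every nonempty open subset of $X_d$ contains such a lattice for all large $N$.

## 2 The upper bound

For a closed, not necessarily convex, cone $Z\subseteq\mathbb R^n_+$, let $\mathcal K(Z)$ be the convex cone generated by $\{xx^T:x\in Z\}$. By Carathéodory's theorem its elements have cp-rank at most $\dim\mathcal K(Z)$. The matrices of cp-rank at most $r$ form a closed set, so any bound on the relative interior of $\mathcal K(Z)$ extends to the whole cone.

We write $e^dx$ for the vector with entries $e^{d_i}x_i$. A subspace is *rational* if it is spanned by rational vectors.

**Lemma 4** *Let $V\ni\mathbf 1$ be a rational subspace with $e^dZ=Z$ for all $d\in V$. Let $\theta$ be a linear form on $V$ with $\theta(\mathbf 1)=1$. Let $g\ge0$ be a nonzero continuous function on $Z$ with $g(e^dx)=e^{2\theta(d)}g(x)$ for $d\in V$.*

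*For every $A$ in the relative interior of $\mathcal K(Z)$ there are a rational subspace $W\subseteq\ker\theta$ and a closed cone $Z'\subseteq Z$, invariant under $e^d$ for $d\in W$, such that $A\in\mathcal K(Z')$ and*

$$\dim\mathcal K(Z')\le\dim\mathcal K(Z)-(\dim V-1-\dim W).$$

**Proof:** For $X\in\mathcal K(Z)$, maximize $\sum_ig(x_i)$ over all representations $X=\sum_ix_ix_i^T$ with $x_i\in Z$. The maximum exists, since the pairs $(xx^T,g(x))$ generate a cone with a compact base. It is a concave, positively homogeneous function of $X$, so it has a supergradient $M$ at $A$. Then $x^TMx\ge g(x)$ on $Z$, and an optimal representation of $A$ uses only vectors from

$$Z'=\{x\in Z:\ x^TMx=g(x)\}.$$

For $d\in V$ put $q_d(x)=\sum_id_ix_i(Mx)_i$. Differentiating along $s\mapsto e^{sd}x$ shows that $q_d=\theta(d)g$ on $Z'$.

Let $W=\{d\in V:q_d=0\text{ on }Z\}$. For $d\in W$ the form $x^TMx$ is constant along these curves and dominates $e^{2s\theta(d)}g(x)$. Thus $\theta(d)=0$, and $e^d$ preserves $Z'$. The forms $q_d$ with $d\in\ker\theta$ give $\dim V-1-\dim W$ independent linear functionals on the span of $\mathcal K(Z)$, all vanishing on $\mathcal K(Z')$.

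It remains to show that $W$ is rational. Group the monomials $x_ix_j$ of $x^TMx$ into forms $M_\omega$, according to the restriction $\omega$ of $d\mapsto d_i+d_j$ to $V$. For $d'\in V$ we have

$$2q_d(e^{d'}x)=\sum_\omega\omega(d)\,e^{\omega(d')}M_\omega(x).$$

Distinct exponentials are linearly independent. Hence $W$ is defined in $V$ by the rational equations $\omega(d)=0$, one for each $M_\omega$ that does not vanish on $Z$. □

**Corollary 5** *Let $I,J$ partition $\{1,\dots,n\}$. Suppose that $Z$ is invariant under positive scaling of each coordinate in $J$, and contains a vector with $x_I\ne0$ and $x_J>0$. Then $\operatorname{cpr}A\le\dim\mathcal K(Z)-|J|$ for all $A\in\mathcal K(Z)$.*

**Proof:** Let $V$ consist of the vectors that are constant on $I$. Take $g=\|x_I\|^{2\theta_0}\prod_{j\in J}x_j^{2\theta_j}$, where the numbers $\theta_0,\theta_j$ are positive, have sum one, and are linearly independent over $\mathbb Q$. Then $W=0$ in Lemma 4. □

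**Theorem 6** *For $n\ge3$ we have $p_n\le\binom n2$.*

**Proof:** Let $A\in\mathcal C_n^*$. We distinguish three cases.

First suppose that an off-diagonal entry vanishes, say $A_{12}=0$. Put $Z=\{x\ge0:x_1x_2=0\}$, so that $\dim\mathcal K(Z)=\binom{n+1}2-1$. We may assume that $A$ is in the relative interior of $\mathcal K(Z)$, and then $A_{23}>0$. Apply Lemma 4 with $V=\mathbb R^n$ and $g=\prod_{i\ne2}x_i^{2\theta_i}$, with exponents as in Corollary 5. The space $W$ is zero or the second coordinate axis. If it is zero, then $\dim\mathcal K(Z')\le\binom n2$. Otherwise $\dim\mathcal K(Z')\le\binom n2+1$, and since $A_{23}>0$, Corollary 5 applies to $Z'$ with $J=\{2\}$.

Next let $A$ be a boundary point with positive off-diagonal entries. Choose $0\ne M\in\mathcal C_n$ orthogonal to $A$, and let $I=\{i:M_{ii}>0\}$. The rows of $M$ outside $I$ are nonnegative, so orthogonality forces them to vanish. On $Z=\{x\ge0:x^TMx=0\}$ the $|I|$ independent forms $x_i(Mx)_i$, $i\in I$, vanish, as observed in [9]. Corollary 5 gives

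$$\operatorname{cpr}A\le\binom{n+1}2-|I|-(n-|I|)=\binom n2 .$$

Finally let $A$ be an interior point. We move to the boundary as in [10]. Let $v>0$ be the unit Perron vector of $A$, with eigenvalue $\lambda$. Take $s$ maximal with $A'=A-svv^T\in\mathcal C_n^*$. Since $A'$ is nonnegative and nonzero, $s<\lambda$. The matrix $P=I+\big(\sqrt{\lambda/(\lambda-s)}-1\big)vv^T$ is nonnegative and $A=PA'P$. Hence $\operatorname{cpr}A\le\operatorname{cpr}A'$. □

## 3 A rectangular assignment problem

In this section we minimize

$$E(x)=\|x\|^2+aR(x)+bC(x)-2(13a+8b)\,t(x)$$

over nonnegative arrays with $8\nu$ rows and $13\nu$ columns, for $a,b$ slightly larger than $\frac12$. Put $\zeta=a+b-1$. For a row $v$ let $a_v=a$ and $\delta_v=r_v-13$. For a column let $a_v=b$ and $\delta_v=r_v-8$. Then

$$E(x)=\sum_va_v\delta_v^2-\zeta\|x\|^2+\mathrm{const}.\tag{1}$$

Call a row or column *regular* if its nonzero entries, in some order, are one of the following:

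$$\text{rows: }(8,5),\ (8,3,2),\ (8,3,1,1);\qquad\text{columns: }(8),\ (5,3),\ (5,2,1).$$

These patterns come from the Euclidean algorithm for $13$ and $8$.

Call a row $(8,3,1,1)$ a *root*, and call the smallest entry at any other regular vertex its *parent edge*. By inspection, an edge between two regular vertices is the parent edge of exactly one end, and its weight determines the pattern at that end. Weights decrease along successive parent edges. It follows that there is exactly one connected weighted graph with all vertices regular. It is a rooted tree $T$ of height $5$, with $8$ rows and $13$ columns. Let $w^0$ be its weight vector.

The *type* of an edge of $T$ is the word of weights on the path from the root through that edge. There are twelve types:

$$\Sigma=\{[8],[3],[35],[358],[1],[15],[158],[12],[128],[123],[1235],[12358]\}.$$

Each type beginning with $1$ occurs twice, and an automorphism of $T$ exchanges the two occurrences.

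A *tile* is a copy of $T$ in the array, with rows placed on rows. A *tiling* is a family of tiles that partitions the vertices. On the edges of one tile,

$$E(x)=x^TFx-2(13a+8b)\mathbf 1^Tx .$$

Here $F=F(a,b)$ has unit diagonal, entries $a$ for edges sharing a row, entries $b$ for edges sharing a column, and zeros elsewhere. We put $w=(13a+8b)F^{-1}\mathbf 1$. For a tiling $\mathcal T$, the array $w^{\mathcal T}$ equals $w$ on each tile and zero elsewhere.

Define $f$ and $g$ on the nonnegative integers by $f(y)+g(y)=4y(8-y)$, by $f(y)=80$ for $y\ge9$, and by the following values.

| $y$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $f$ | 0 | 19 | 38 | 41 | 62 | 79 | 56 | 36 | 0 |
| $g$ | 0 | 9 | 10 | 19 | 2 | −19 | −8 | −8 | 0 |

**Lemma 7** *The sum of $f$ over a partition of $13$ is at least $79$, with equality exactly for the regular rows. The sum of $g$ over a partition of $8$ is at least $0$, with equality exactly for the regular columns.*

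**Proof:** Consider a partition of $13$. A part larger than $8$ gives at least $80$. If one part is $8$, the remainders $(5)$, $(3,2)$, $(3,1,1)$ give $79$, the remainder $(4,1)$ gives $81$, and the others give $95$. The partition $(7,6)$ gives $92$. Every other partition has at least six ones, or has at least three parts of which two exceed $1$. It gives at least $91$.

The function $g$ is positive at $1,\dots,4$. The partitions $(7,1)$, $(6,2)$, $(6,1,1)$, $(5,1,1,1)$ give $1,2,10,8$, and the regular ones give $0$. □

The constants in the next lemma do not depend on the size of the array.

**Lemma 8** *There are $\zeta_0,c_0>0$ such that, for $(a,b)\in U=(\frac12,\frac12+\zeta_0)^2$, we have $F\succ0$ and $w>\frac12$, and the following holds for every $\nu$.*

*(i) If $\mathcal T$ is a tiling and $e\notin\mathcal T$, then $\partial_eE(w^{\mathcal T})\ge\zeta$.*

*(ii) For every $x\ge0$, either*
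$$E(x)-\nu E(w)\ge c_0\zeta\,(1+\|x\|_*^2),\tag{2}$$
*or $\|x\|_*\le14$ and there is a tiling $\mathcal T$, on whose edges $x\ge\frac12$, such that*
$$E(x)-\nu E(w)\ge c_0\zeta\Big(\sum_{e\in\mathcal T}(x_e-w^{\mathcal T}_e)^2+\sum_{e\notin\mathcal T}x_e\Big).\tag{3}$$

**Proof:** The letter $K$ denotes absolute constants. The vertex-edge incidence matrix $B$ of $T$ is injective, and $F(\frac12,\frac12)=\frac12B^TB\succ0$. Since $Fw^0=(13a+8b)\mathbf 1-\zeta w^0$, we have $w=w^0+O(\zeta)$.

For a vertex $v$ of $T$ put $\mu_v=a_v\delta_v(w)/\zeta\pm\theta$, with the plus sign for rows. We choose $\theta=O(1)$ so that $\mu=\frac12$ at the root. Stationarity of $w$ says that $\mu_i+\mu_j=w_{ij}$ on the edges of $T$. The integer weights $w^0$ increase away from the root, so induction along paths gives $\mu_v\ge\frac12-O(\zeta)\ge\frac14$. For $ij\notin\mathcal T$ we have $\partial_{ij}E(w^{\mathcal T})=2\zeta(\mu_i+\mu_j)$, which proves (i).

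We next distribute $E$ over the vertices. Interpolate $f$ and $g$ linearly between the integers, and put

$$\psi_{\rm row}(y)=\tfrac14f(y)+\tfrac12\{y\}(1-\{y\})+(2\theta-\tfrac{21}4)y,\qquad \psi_{\rm col}(y)=-y^2-\psi_{\rm row}(y).$$

Up to a multiple of $y$, the function $\psi_{\rm col}$ equals $\frac14g(y)+\frac12\{y\}(1-\{y\})$. On $[0,1]$ the two functions are $\pm2\theta y-y^2/2$. By (1), $E/\zeta$ equals $\sum_vE_v$ up to a constant, where

$$E_v=a_v\delta_v^2/\zeta+\sum_{e\ni v}\psi_v(x_e)-\lambda_v .$$

Here $\psi_v$ is $\psi_{\rm row}$ or $\psi_{\rm col}$, and $\lambda_v$ is the common value of the sum on regular lines.

Let $D_v$ be the $\ell_1$-distance from the line of $x$ at $v$ to the set of regular lines. Suppose first that $\delta_v=0$. The line $y$ is then the mean of a random integer vector $Y$ with the same sum and with $Y_e\in\{\lfloor y_e\rfloor,\lceil y_e\rceil\}$. Lemma 7 gives

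$$\sum_e\psi_v(y_e)-\lambda_v\ge\tfrac14\Pr(Y\text{ is not regular})+\tfrac14\mathbb E\|Y-y\|_1\ge D_v/104 .$$

A general line is within $\ell_1$-distance $|\delta_v|$ of a nonnegative line with the correct sum. Passing to that line changes both sides by at most $K(|\delta_v|+\delta_v^2)$. For small $\zeta$ we obtain

$$E_v\ge D_v/104+\delta_v^2-K\zeta .\tag{4}$$

Call $v$ *good* if $D_v\le\eta$ and *bad* otherwise, where $\eta\le\frac14$ is an absolute constant chosen below. Consider the graph of cells with $x_e\ge\frac12$. A component with only good vertices is a tile, which we also call good.

On a good tile write $x=w+d$, and let $s_v\le\eta$ be the sum of the other entries at $v$. Let $\epsilon=O(\zeta)$ be the value of $\sum_{v\in T}E_v$ at $w$. Expanding around $w$ gives

$$\sum_{v\in T}E_v\ge\epsilon+2\sum_v\mu_vs_v+\frac{\|Bd+s\|^2}{2\zeta}-\|d\|^2-\frac{\|s\|^2}2\ \ge\ \epsilon+\frac14\sum_vs_v+\|d\|^2 .\tag{5}$$

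The last step uses $\|d\|^2\le K\|Bd+s\|^2+K\|s\|^2$, and holds for small $\eta$ and $\zeta$.

Every vertex outside the good tiles is joined to a bad vertex by a path of length at most $10$ whose other vertices are good. Good vertices have degree at most $4$, and a bad vertex $v$ has degree at most $2(13+D_v)\le KD_v$. Thus at most $K\sum_{v\text{ bad}}D_v$ vertices lie outside the good tiles.

Apply (4) to these vertices and (5) to the good tiles. For small $\zeta$ the terms of order $\zeta$ are absorbed, and

$$\frac{E(x)-\nu E(w)}\zeta\ge\sum_{\text{good tiles}}\Big(\frac14\sum_vs_v+\|d\|^2\Big)+\sum_{v\text{ bad}}\Big(\frac{D_v}{200}+\delta_v^2\Big).$$

This gives (2) if there is a bad vertex, and (3) otherwise. □

## 4 Nondegeneracy of the tile

For an edge $e$ of type $s$ we write $\sigma_e(w)=(w_s,\rho_s,\kappa_s)$ and $\chi_s=(F^{-1})_{ee}$. These are rational functions of $(a,b)$. We regard $w,\rho,\kappa,\chi$ as vectors in $\mathbb R^\Sigma$ when convenient.

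**Lemma 9** *The twelve functions $w_s(a,b)$ are linearly independent over $\mathbb R$.*

**Proof:** Let $S\subseteq\mathbb R^\Sigma$ be the span of the vectors $F^{-1}\mathbf 1$, over all real $(a,b)$ for which $F$ is invertible. We must show that $S=\mathbb R^\Sigma$.

For small $\varepsilon$, the matrix $F+\varepsilon I$ is a multiple of another matrix of the family. Taking the limit of $\varepsilon(F+\varepsilon I)^{-1}\mathbf 1$, we see that $S$ also contains the orthogonal projection of $\mathbf 1$ onto the kernel of any $F$. We construct a curve of such kernels.

Starting from $h_1=z$, define

$$\frac1{h_2}=2z-1,\quad\frac1{h_3}=\frac1{h_1}+h_2-1,\quad\frac1{h_5}=\frac1{h_2}+h_3-1,\quad\frac1{h_8}=\frac1{h_3}+h_5-1 .$$

For a vertex $v$ of $T$, let $\phi_v$ be the product of the factors $-h_j$ over the weights $j$ on the path from the root to $v$. Put $y_{ij}=\phi_i+\phi_j$ on the edges. The recursions say that the line sums of $y$ are $X\phi_i$ at rows and $Y\phi_j$ at columns, where

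$$X=2-1/h_5-h_8,\qquad Y=1-1/h_8 .$$

Hence $Fy=0$ for $(a,b)=(Y,X)/(X+Y-XY)$.

Explicitly, put
$$m_2=2z-1,\quad m_3=-2z^2+4z-1,\quad m_5=2(z-1)m_3+zm_2,\quad m_8=(m_3-zm_2)m_5+zm_2m_3 .$$
These polynomials have degrees $1,2,3,5$. The formulas show that they are coprime to each other and to $z$. We have

$$h_2=1/m_2,\qquad h_3=zm_2/m_3,\qquad h_5=m_3/m_5,\qquad h_8=zm_2m_5/m_8 .$$

In particular, none of $X$, $Y$ and $X+Y-XY=(1-1/h_5)/h_8$ vanishes identically. At $z=1$ we have $X=Y=0$ and $\phi=1$ on the rows.

Let $z\ne1$ be close to $1$. Any vector in $\ker F$ has entries $r_i/X+r_j/Y$. It is therefore $B^T\phi'$ for some $\phi'$ in the kernel of $BB^T-\operatorname{Diag}(X\mathbf 1_8,Y\mathbf 1_{13})$. Since $BB^T$ has corank one, $\dim\ker F\le1$. Moreover $\mathbf 1^Ty=X\sum_{\text{rows}}\phi_i\ne0$. Thus $y\in S$.

Up to sign, the thirteen distinct functions $\phi_v$ are $1$, $z$, and the products of $z$ with

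$$\frac1{m_2};\qquad\frac{m_2,\ z}{m_3};\qquad\frac{m_3,\ m_2,\ z}{m_5};\qquad\frac{m_5m_2,\ m_5z,\ zm_2m_3,\ zm_2^2,\ z^2m_2}{m_8}.$$

These fractions are proper. The numerators in each group are linearly independent; for the last group use $\gcd(m_5,zm_2)=1$. By uniqueness of partial fractions, the thirteen functions are independent. So are the twelve functions $y_s(z)$, and therefore $S=\mathbb R^\Sigma$. □

**Lemma 10** *There is a point $(a_0,b_0)\in U$ at which the following holds.*

*(i) The vectors $\sigma_v=\sum_{e\ni v}\sigma_e(w)$ affinely span $\mathbb R^3$ as $v$ runs over the rows of $T$, and also as $v$ runs over its columns.*

*(ii) The four vectors $(w_s,\rho_s,\kappa_s,\chi_s)$ with $s=[8],[128],[358],[1]$ are linearly independent.*

*(iii) The three vectors $(w_s,\partial_aw_s,\partial_bw_s)$ with $s=[3],[35],[15]$ are linearly independent.*

**Proof:** The conditions are unchanged if we replace $w$ by $F^{-1}\mathbf 1$, and we do so. Each condition holds where some rational function is nonzero. It therefore suffices to verify each at one point of the plane.

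At $a=b=0$ we have $w=\mathbf 1$. If $v$ has degree $d$, the entries of $\sigma_v$ are $d$, $d(d-1)$ and $\sum_{u\sim v}(\deg u-1)$. Three different degrees occur on each side. Each side also has two vertices of equal degree with different last sums: the lower ends of $[35]$ and $[15]$, and those of $[8]$ and $[358]$. This proves (i).

At the same point, the vectors in (iii) are $(1,-3,-1)$, $(1,-1,-1)$ and $(1,-1,-2)$.

For (ii) take $b=0$ and $0<a<1$. If the row of the edge has degree $d$, then

$$w_s=\frac1{1+(d-1)a},\qquad\rho_s=\frac{w_s(1-w_s)}a,\qquad\chi_s=\frac{1-aw_s}{1-a}.$$

The first three types have $d=4,3,2$ and $\kappa_s=0$, so they are independent by Vandermonde's determinant. The fourth has $\kappa_s>0$. □

## 5 Seven families of minimizers

We fix $(a_0,b_0)$ as in Lemma 10. We will choose a set $\Lambda$ of *marked* cells, no two of which fit in one tile, and minimize

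$$H(x)=E(x)+\alpha R_\Lambda(x)+\beta C_\Lambda(x)+\frac{(t_\Lambda(x)-c)^2}u .\tag{6}$$

The parameters are $P=(a,b,\alpha,\beta,c,u)$, with $(a,b,\alpha,\beta)$ near $(a_0,b_0,0,0)$ and $c,u>0$. The *composition* $k\in\mathbb Z^\Sigma_+$ of a tiling counts its marked edges of each type.

On a tile whose marked edge $e$ has type $s$, the first three terms of (6) are strictly convex. Their minimum subject to $x_e=y$ has the form

$$E(w)+\varepsilon_s+(y-\hat w_s)^2/\hat\chi_s,$$

where $\varepsilon,\hat w,\hat\chi$ are analytic in $(a,b,\alpha,\beta)$. At $\alpha=\beta=0$ we have

$$\varepsilon=0,\qquad\hat w=w,\qquad\hat\chi=\chi,\qquad\partial_\alpha\varepsilon=\rho,\qquad\partial_\beta\varepsilon=\kappa .$$

Consequently $H$ has a unique minimizer $x^{\mathcal T}$ among the real arrays supported on a tiling $\mathcal T$ of composition $k$. Its value is $\nu E(w)+\Phi_k$, where

$$\Phi_k=k\cdot\varepsilon+\frac{(k\cdot\hat w-c)^2}{u+k\cdot\hat\chi}.$$

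The array $x^{\mathcal T}$ equals $w$ on unmarked tiles. On a marked tile it is the constrained minimizer above, with

$$y=\hat w_s-\hat\chi_s\frac{k\cdot\hat w-c}{u+k\cdot\hat\chi}.\tag{7}$$

So for fixed $k$, the weights on a marked tile depend only on the type of its mark.

### 5.1 Choosing the parameters

The next theorem uses all six parameters to make seven compositions tie.

**Theorem 11** *Along a sequence of integers $N\to\infty$ there are parameters $P$ and vectors $k^1,\dots,k^7\in\mathbb Z_+^\Sigma$ with the following properties.*

*(i) We have $(a,b)\to(a_0,b_0)$, $N\alpha\to0$, $N\beta\to0$, $c/N\to1$ and $u/N\to u_0>0$. Moreover $k^j\cdot\hat w-c\to0$, and $k^j/N$ tends to a positive vector $\xi^j$ with $|\xi^j|<2$.*

*(ii) The $k^j$ are exactly the minimizers of $\Phi_k$ over $\{k\in\mathbb Z^\Sigma_+:|k|\le3N\}$.*

*(iii) The $7\times7$ matrix with rows $(1,\nabla_P\Phi_{k^j})$ is nonsingular.*

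**Proof:** We first construct the tie in a limiting problem, and then transfer it by Theorem 3. Unless an argument is shown, $w,\rho,\kappa,\chi$ and their derivatives are evaluated at $(a_0,b_0)$.

For $\Delta\in\mathbb R$, $\xi\in\mathbb R^\Sigma_+$ and $P'=(a',b',\alpha',\beta',c',u')$ put

$$\Psi(\Delta,\xi;P')=\xi\cdot(\alpha'\rho+\beta'\kappa)+\frac{\big(\Delta+\xi\cdot(a'\partial_aw+b'\partial_bw)-c'\big)^2}{u'+\xi\cdot\chi}.$$

Let $s_1,\dots,s_4$ and $s_5,s_6,s_7$ be the types in Lemma 10(ii) and (iii). Define

$$\xi^j_s=\frac{\mathbf 1_{s=s_j}+1/12}{2w_s}.$$

Then $\xi^j\cdot w=1$ and $|\xi^j|<2$. For any vector $v$, the product $\xi^j\cdot v$ equals $v_{s_j}/(2w_{s_j})$ plus a term independent of $j$.

Put $u_j=u_0+\xi^j\cdot\chi$, $\Delta_j=\pm\sqrt{u_j}$ and $P'_0=(0,0,0,0,0,u_0)$. All seven values $\Psi(\Delta_j,\xi^j;P'_0)$ equal $1$. After reordering and scaling the columns, the rows $(1,\nabla_{P'}\Psi)$ at these points are

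$$\Big(1,\ \ \xi^j\cdot\rho,\ \ \xi^j\cdot\kappa,\ \ \frac1{u_j},\ \ \frac{\Delta_j}{u_j}\big(1,\ \xi^j\cdot\partial_aw,\ \xi^j\cdot\partial_bw\big)\Big).\tag{8}$$

Since $1/u_j=1/u_0-\xi^j\cdot\chi/u_0^2+O(u_0^{-3})$, Lemma 10(ii) shows that the upper left $4\times4$ minor is nonzero for large $u_0$. We fix such a $u_0$. The lower right $3\times3$ minor is nonzero by Lemma 10(iii).

The determinant of (8) is multilinear in the seven signs. By Laplace expansion, the coefficient of the product of the last three signs is nonzero. We can therefore fix signs for which (8) is nonsingular.

Choose $\bar\Delta>0$ with $\bar\Delta^2>2(u_0+3\max_s\chi_s)$, and let

$$\Omega=\{(\Delta,\xi):\ |\Delta|\le\bar\Delta,\ \xi\ge0,\ \xi\cdot w=1\}.$$

This compact set lies in an affine space of dimension $12$ and contains the affinely independent points $z_j=(\Delta_j,\xi^j)$. An integer affine combination $\sum_jn_jz_j$ has $s_j$-coordinate $(n_j+1/12)/(2w_{s_j})$. So it lies in $\Omega$ only if it is one of the $z_j$.

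Complete the six vectors $z_j-z_1$ to a basis of $\mathbb R\times w^\perp$ by six sufficiently long vectors, orthogonal to them and to each other. This basis generates a lattice $\mathcal L$ with

$$(z_1+\mathcal L)\cap\Omega=\{z_1,\dots,z_7\}.\tag{9}$$

Number the types $1,\dots,12$, and identify $\mathbb R\times w^\perp$ with $\mathbb R^{12}$ by omitting $\xi_1$. Let $D$ be the covolume of $\mathcal L$.

No nonzero polynomial vanishes on an arc of the curve $y\mapsto(a_0+y,\,b_0+e^y-1)$. By Lemma 9, the map $\varphi=(w_2/w_1,\dots,w_{12}/w_1)$ satisfies the hypothesis of Theorem 3 on every short arc around $y=0$. Hence there are integers $N\to\infty$ and points $\tau_N\to(a_0,b_0)$ for which, with $\eta=w_1(\tau_N)/(DN^{11})$, the lattices

$$\Big\{\Big(\frac{m\cdot w(\tau_N)}\eta,\frac{m_2}N,\dots,\frac{m_{12}}N\Big):\ m\in\mathbb Z^{12}\Big\}$$

have bases converging to a basis of $\mathcal L$.

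Let $k^1=\lfloor N\xi^1\rfloor$ and $c_N=k^1\cdot w(\tau_N)-\eta\Delta_1$. Define

$$\Delta(k)=\frac{k\cdot w(\tau_N)-c_N}\eta .$$

Convergence of the lattices gives integer vectors $k^j$ with $(\Delta(k^j),k^j/N)\to z_j$. The omitted coordinate also converges, since $k^j\cdot w(\tau_N)/N\to1$. By (9) and compactness, for large $N$ these are the only $k\ge0$ with $|k|\le3N$ and $|\Delta(k)|\le\bar\Delta$.

Now substitute

$$(a,b)=\tau_N+\frac\eta N(a',b'),\qquad(\alpha,\beta)=\frac{\eta^2}{N^2}(\alpha',\beta'),\qquad c=c_N+\eta c',\qquad u=Nu' .$$

With $\xi=k/N$, Taylor's formula gives

$$\begin{aligned}N\eta^{-2}\,k\cdot\varepsilon&=\xi\cdot(\alpha'\rho+\beta'\kappa)+o(1),\\ \eta^{-1}(k\cdot\hat w-c)&=\Delta(k)+\xi\cdot(a'\partial_aw+b'\partial_bw)-c'+o(1),\\ N^{-1}(u+k\cdot\hat\chi)&=u'+\xi\cdot\chi+o(1).\end{aligned}$$

The errors tend to zero in the $C^1$ norm near $P'_0$, uniformly for $|k|\le3N$. Thus $N\eta^{-2}\Phi_{k^j}\to\Psi(z_j;\cdot)$ in $C^1$.

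Since (8) is nonsingular, $P'_0$ is a nondegenerate solution of the six equations $\Psi(z_j;P')=\Psi(z_1;P')$. Such a solution persists under $C^1$-small perturbations. We obtain $P'\to P'_0$ at which the seven values $N\eta^{-2}\Phi_{k^j}$ are exactly equal, tend to $1$, and satisfy (iii).

Every other admissible $k$ has $|\Delta(k)|>\bar\Delta$, and hence $N\eta^{-2}\Phi_k\ge2-o(1)$. This proves (ii). Part (i) follows from the substitution. □

### 5.2 Choosing the cells

Take $m$ groups, each with $160$ rows and $260$ columns. Join a row to a column if their group numbers differ by at most one. This band has $41600(3m-2)$ cells. Given $n$, let $m$ be minimal with $41600(3m-2)\ge n$. Deleting fewer than $124800$ cells leaves a graph $\Gamma$ with exactly $n$ cells. We mark $3N$ of the remaining cells.

Deleted and marked cells are called *special*. For $n\ge n_0(N)$ we can place each special cell inside a single group, with any two of these groups at least $20$ apart. A tile then meets the ends of at most one special cell. From now on, arrays and tiles are supported on $\Gamma$.

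A *box* is a set of $8$ rows and $13$ columns that is complete bipartite in the band. We assume that $N$ is so large that $k^j\ge4\cdot\mathbf 1$ and $|k^j|\le3N-4$ for all $j$.

**Lemma 12** *For each $j$, every family of at most four disjoint tiles extends to a tiling of $\Gamma$ with composition $k^j$.*

**Proof:** At least $3N-4$ marked cells are disjoint from the given tiles. Around as many of them as needed, place one tile inside the group of the mark, choosing the types so that the composition becomes $k^j$.

Let $8x_g$ and $13y_g$ be the numbers of uncovered rows and columns in the first $g$ groups. Then $|x_g-y_g|\le4$, $x_m=y_m$, and both sequences increase by at least $15$ at each step.

Order the uncovered rows and columns by group, and cut them into consecutive pieces of $8$ rows and of $13$ columns. By these inequalities, corresponding pieces form boxes. Each box contains at most one special cell, so it has a spanning tile that avoids all special cells. □

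Let $\mathcal Z_j$ be the set of arrays $x^{\mathcal T}$, where $\mathcal T$ is a tiling of $\Gamma$ with composition $k^j$. By (7) and Theorem 11(i), the weights on every tile tend to $w(a_0,b_0)$ as $N\to\infty$. In particular they are positive for large $N$.

**Lemma 13** *For all large $N$ in Theorem 11 and all $n\ge n_0(N)$, the minimizers of $H$ over $\mathbb R_+^\Gamma$ form the set $\mathcal Z=\mathcal Z_1\cup\dots\cup\mathcal Z_7$. The functions*

$$1,\quad t_\Lambda,\quad t_\Lambda^2,\quad R,\quad C,\quad R_\Lambda,\quad C_\Lambda\tag{10}$$

*are constant on each $\mathcal Z_j$, and are linearly independent on $\mathcal Z$.*

**Proof:** All terms $o(1)$ below refer to $N\to\infty$ and are uniform in $n$. On $\mathcal Z$ we have $H=\nu E(w)+o(1)$. For every $x\ge0$ we have $|\alpha R_\Lambda+\beta C_\Lambda|\le o(1)\|x\|_*^2$.

By Lemma 8(ii), the minimum of $H$ is attained, and no minimizer satisfies (2). So a minimizer $x$ satisfies (3) for some tiling $\mathcal T$ of $\Gamma$. Moreover $E(x)-\nu E(w)=o(1)$ and $(t_\Lambda-c)^2/u=o(1)$.

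Each line of $x$ is therefore within $o(1)$ of the corresponding line of $w^{\mathcal T}$ in the $\ell_1$ norm, and $(t_\Lambda-c)/u=o(1)$. Lemma 8(i) gives $\partial_eH(x)\ge\zeta-o(1)>0$ for $e\notin\mathcal T$. Hence $x$ is supported on $\mathcal T$. It is positive there, so $x=x^{\mathcal T}$. Theorem 11(ii) now identifies the set of minimizers with $\mathcal Z$.

The functions (10) are constant on $\mathcal Z_j$ by (7). For $x\in\mathcal Z_j$, differentiating the minimum value on its tiling gives

$$\nabla_P\big(\nu E(w)+\Phi_{k^j}\big)=\Big(R-26t,\ \ C-16t,\ \ R_\Lambda,\ \ C_\Lambda,\ \ -\frac{2(t_\Lambda-c)}u,\ \ -\frac{(t_\Lambda-c)^2}{u^2}\Big).$$

The linear term of $H$ is given by $\ell^Tx=(13a+8b)t+(c/u)t_\Lambda$. So $t$ is an affine function of $t_\Lambda$ on the hyperplane $\mathcal H$ of Lemma 2. Every column of the matrix in Theorem 11(iii) is thus a linear combination of the functions (10) on $\mathcal Z$. This proves their independence. □

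## 6 The dimension of the face

In this section we determine all quadratic forms that vanish on $\mathcal Z$.

Fix $j$. A *move* replaces one or two disjoint tiles by others that cover the same vertices and have the same number of marks of each type. Its *vector* is the resulting change of weights in $\mathcal Z_j$. By Lemma 12, any two vertex-disjoint moves can be performed independently on some element of $\mathcal Z_j$.

A vertex is *free* if it is not an end of a special cell. A complete bipartite subgraph of the band is *plain* if it contains no special cell. A polynomial of degree at most two is *local* if it has no term $x_ex_f$ with vertex-disjoint cells $e,f$.

**Lemma 14** *Let $X$ be a set of at most $42$ vertices. The vectors of the moves avoiding $X$ span all arrays $d$ that are supported on cells avoiding $X$ and satisfy $t(d)=t_\Lambda(d)=0$.*

**Proof:** Under permutations of rows and columns, the arrays on a plain box split into four nonisomorphic irreducible spaces. The array $w$ has a nonzero component in each of them. Indeed, its sum is positive, its row sums and its column sums are nonconstant by Lemma 10(i), and it has a $2\times2$ submatrix with positive diagonal and zeros elsewhere. Hence the moves within a plain box span all arrays on it with sum zero.

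Every unmarked cell avoiding $X$ can be completed to a plain box by free vertices outside $X$, taken from two consecutive groups. Chains of such boxes with common cells connect all these cells. So we obtain all arrays with sum zero on the unmarked cells avoiding $X$.

For two marks $e,e'$ avoiding $X$, take a box around each, inside its group and outside $X$. Span the first by a tile using $e$, and the second by a tile avoiding $e'$. Exchanging the roles of the two boxes is a move. It transfers a positive weight from $e$ to $e'$, which supplies the remaining directions. □

**Lemma 15** *A quadratic form $x^TQx$ that vanishes on $\mathcal Z_j$ equals $t\,l+t_\Lambda l'+q$, where $l,l'$ are linear forms and $q$ is local.*

**Proof:** Put $\bar e=1$ if $e$ is marked and $\bar e=0$ otherwise. If $d,d'$ are the vectors of vertex-disjoint moves, a mixed difference gives $d^TQd'=0$. Apply Lemma 14 first to $d'$, and then to $d$. We obtain

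$$Q_{ef}-Q_{e'f}=Q_{ef'}-Q_{e'f'}$$

whenever $\bar e=\bar e'$, $\bar f=\bar f'$, and both $e,e'$ are disjoint from both $f,f'$.

Any three cells are avoided by some marked cell and by some unmarked cell. So there are functions $l_0,l_1$ on the cells for which the common value above is $l_{\bar f}(e)-l_{\bar f}(e')$. For disjoint $e,f$, the number $Q_{ef}-l_{\bar f}(e)-l_{\bar e}(f)$ then depends only on $\bar e$ and $\bar f$. Absorbing these constants into $l_0,l_1$, we get $Q_{ef}=l_{\bar f}(e)+l_{\bar e}(f)$ on all disjoint pairs. Thus $x^TQx-2(t-t_\Lambda)\,l_0^Tx-2t_\Lambda\,l_1^Tx$ is local. □

**Lemma 16** *Let $N$ be large. A local polynomial $q$ that has no terms $x_e^2$ and is constant on $\mathcal Z_j$ is a linear combination of $1,t,R,C,t_\Lambda,R_\Lambda,C_\Lambda$.*

**Proof:** Drop the constant term. Then $q$ is additive over the tiles of a tiling, and every move preserves the sum of its values.

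We first work in a plain subgraph with at least $100$ rows and $100$ columns. Exchanging two vertices $v,v'$ of the same side between two disjoint tiles is a move. Hence the change of $q$ caused by replacing $v$ with $v'$ in a tile is a number $\lambda(v,v')$ that does not depend on the tile. To see this for two given tiles, compare both with a third tile that contains $v'$ and is disjoint from them. In particular, the mixed difference of $q$ with respect to replacements at two positions of $T$ is zero.

Take two positions at distance two. Only one term of $q$ depends on both. So at each vertex $v$, the coefficient of $x_{uv}x_{u'v}$ has vanishing mixed differences in $(u,u')$, and equals $g_v(u)+g_v(u')$ for some function $g_v$. On the subgraph we can therefore write

$$q(x)=\sum_e\langle h_e,\sigma_e(x)\rangle,\qquad h_e\in\mathbb R^3 .$$

Next take the two ends of an edge $e$ of $T$. This gives

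$$\langle h_{il}-h_{i'l}-h_{il'}+h_{i'l'},\ \sigma_e(w)\rangle=0$$

for all rows $i,i'$ and columns $l,l'$. The vectors $\sigma_e(w)$ span $\mathbb R^3$ by Lemma 10(ii). Hence $h_{il}=h_i+h_l$ for suitable vectors attached to the vertices.

Finally, a replacement at one position $u$ gives $\langle h_{v'}-h_v,\sigma_u\rangle=\lambda(v,v')$, for every $u$ on the side of $v$. By Lemma 10(i), $h_v=h_{v'}$. So $q$ is a combination of $t,R,C$ on the subgraph.

Every unmarked cell, and every adjacent pair of unmarked cells, lies in a plain subgraph containing all free vertices of some group. The free vertices of two consecutive groups also form a plain subgraph. The three coefficients are therefore the same everywhere. After subtracting this combination of $t,R,C$, we may assume that every term of $q$ contains a marked cell.

Let $e$ be a mark and $v$ one of its ends. Let $vu$ and $vu'$ be two other cells at $v$. Choose a tile containing $e$ and $vu$, and a disjoint tile containing $u'$, with all other vertices in the group of $e$. Exchanging $u$ and $u'$ is a move, so $x_ex_{vu}$ and $x_ex_{vu'}$ have the same coefficient. It follows that $q=\sum_{e\in\Lambda}\langle h_e,\sigma_e\rangle$.

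Now use the last move in the proof of Lemma 14, with a mark of each type. It shows that $h_e-h_{e'}$ is orthogonal to twelve vectors which tend to $(w_s,\rho_s,\kappa_s)$ as $N\to\infty$. For large $N$ these span $\mathbb R^3$. Thus $h_e$ is the same for all marks. □

**Theorem 17** *For all sufficiently large $n$, the cone $\mathcal C_n^*$ has a polyhedral face of dimension at least $\binom n2$, and $p_n\ge\binom n2$.*

**Proof:** Fix one sufficiently large $N$ from Theorem 11, and let $n\ge n_0(N)$. We verify the hypothesis of Lemma 2 for $H$. By Lemma 13 we may number the compositions so that the values $c_1,c_2$ of $t_\Lambda$ on $\mathcal Z_1,\mathcal Z_2$ differ.

Let a quadratic form vanish on $\mathcal Z$. On $\mathcal H$, the function $t$ is affine in $t_\Lambda$. By Lemma 15, the form therefore agrees on $\mathcal H$ with

$$(t_\Lambda-c_1)\,l+q,\tag{11}$$

where $l$ is linear and $q$ is local.

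The polynomial $\frac12x_e\partial_eH$ also has the shape (11), and the only square in its local part is $x_e^2$. After subtracting a combination of these polynomials, we may assume that $q$ has no squares. We must show that (11) now vanishes on $\mathcal H$.

On $\mathcal Z_1$ we have $q=0$. By Lemma 16, $q$ is a combination of $1,t,R,C,t_\Lambda,R_\Lambda,C_\Lambda$, and so it is constant on $\mathcal Z_2$. Since $c_2\ne c_1$, the form $l$ is also constant on $\mathcal Z_2$. By Lemma 14 it is a combination of $t$ and $t_\Lambda$.

Hence (11) agrees on $\mathcal H$ with a combination of the functions (10). It vanishes on $\mathcal Z$, so all coefficients are zero by Lemma 13. □

Theorems 6 and 17 together prove Theorem 1.

## 7 Summary and implications

Table 1 compares the earlier bounds with Theorem 1.

| source | lower bound | upper bound |
|---|---|---|
| [5], [1] | $\lfloor n^2/4\rfloor$ | $\binom{n+1}2-1$ |
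| [4], [9] | $n^2/2-O(n^{3/2})$ | $\binom{n+1}2-4$ |
| [6] | $n^2/2-O(n)$ | |
| Theorem 1 | $\binom n2$ for $n\ge n_0$ | $\binom n2$ for $n\ge3$ |

Table 1: Bounds for the maximal cp-rank $p_n$

The result also determines the size of the largest polyhedral face, and the set of cp-ranks that occur on open sets.

**Corollary 18** *Let $n\ge n_0$. The largest dimension of a polyhedral face of $\mathcal C_n^*$ is $\binom n2$. The matrices of cp-rank $r$ have nonempty interior if and only if $n\le r\le\binom n2$.*

**Proof:** As in Lemma 2, a polyhedral face of dimension $D$ contains a matrix of cp-rank $D$. The first statement thus follows from Theorems 6 and 17. By [9, Theorem 4.1], the matrices of cp-rank $r$ have nonempty interior exactly when $n\le r\le p_n$. □

For completely positive programs, the substitution $Y=VV^T$ with $V\ge0$ loses nothing if $V$ has $\binom n2$ columns and $n\ge3$. For $n\ge n_0$, any smaller number of columns misses an open subset of the cone.

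Our use of Theorem 3 gives no estimate for $n_0$. Some threshold is needed, since $p_4=4$ and $p_5=6$. The least valid threshold remains to be determined.
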